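# The size of the RLT branch-and-bound tree for approximate eigenvalue complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** The RLT-based branch-and-bound method of Júdice, Sherali and Ribeiro for the eigenvalue complementarity problem (EiCP) is known to converge in the limit. This paper bounds the size of its tree. Suppose that the matrices have order $n$ and bounded entries, that the reciprocal of the eigenvalue is sought in a given bounded interval, and that the method stops when its two residuals are at most $\varepsilon$. If a suitable convex function is used to choose among the optimal solutions of each node relaxation, then the tree has at most $\mathrm{poly}(n,1/\varepsilon)\exp(O((\varepsilon^{-2}\ln n)^{1/3}))$ nodes. For fixed $\varepsilon$ the number of nodes is at most $n^{1+o(1)}$, whereas an arbitrary choice of optimal vertices can produce $2^{\Omega(n)}$ nodes. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor among all deterministic algorithms, for sufficiently regular tolerances between $n^{-1/20}$ and $o(1/\ln n)$. Corresponding bounds are proved for a family of stricter stopping tests.

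**Keywords** Global optimization · Complementarity · Eigenvalue problems · Branch-and-bound · Computational complexity

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$, where $n\ge2$ and $B$ is positive definite. Neither matrix need be symmetric. The Eigenvalue Complementarity Problem (EiCP) asks for $\lambda>0$ and a nonzero $x\ge0$ such that $(\lambda B-A)x$ is nonnegative and orthogonal to $x$. Put $t=1/\lambda$, let $e$ be the vector of ones, and restrict $t$ to a given interval $[l_0,u_0]$ with $0<l_0<u_0$. The problem becomes

$$
w=(B-tA)x,\qquad e^Tx=1,\qquad l_0\le t\le u_0,\qquad x\ge0,\quad w\ge0,\quad x^Tw=0. \tag{1}
$$

Júdice, Sherali and Ribeiro [14] proposed a branch-and-bound method for (1), based on the Reformulation–Linearization Technique (RLT) [19]. It branches on a dichotomy $\{w_i=0\}\vee\{x_i=0\}$ or on the interval for $t$. Their main result [14, Theorem 4] says that the method either stops with a correct answer or generates an infinite tree, in which case the accumulation points along every infinite branch solve the EiCP. No rate is given.

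Enumerative methods were developed further in [9, 10, 15], and [9] includes procedures for computing an interval that contains the eigenvalues. To the author's knowledge, no node bound subexponential in $n$ is available for any of these methods, even at a fixed tolerance. The EiCP can be solved exactly by examining all $2^n-1$ supports [18], and semidefinite relaxations converge finitely for generic data [8].

For approximate solutions, the closest general results come from sampling. The technique of Althöfer [3] and Lipton, Markakis and Mehta [16] finds $\varepsilon$-equilibria of bimatrix games in time $\exp(O(\varepsilon^{-2}\ln^2n))$. Deligkas et al. [7] extend it to a quasi-polynomial scheme for polynomial systems such as (1) with bounded data. For the particular residual $\max_i x_iw_i$ used in [14], one can also guess the large components of $x$, which takes $n^{O(1/\varepsilon)}$ trials.

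In this paper, the convergence theorem of [14] is strengthened to an explicit node bound. The relaxations and the branching rule are kept. We add a tolerance $\varepsilon$ and specify which optimal solution of the node relaxation is used, a choice that [14] leaves open. The complementarity residual is $\max\{x_i^\alpha w_i:x_i>0\}$ for a fixed $\alpha\in[0,1]$. The case $\alpha=1$ is the residual of [14], and smaller values give stricter tests. For bounded matrix entries and bounded $u_0$, the results are as follows.

- For $\alpha>0$, the tree has at most
$$\mathrm{poly}(n,1/\varepsilon)\,\exp\Big(O\big((\varepsilon^{-2}\ln n)^{1/(1+2\alpha)}\big)\Big)$$
nodes. Tolerances of order $(\ln n)^{-\alpha}$ are therefore reached in polynomial time, which neither sampling nor guessing provides.
- For $\alpha=0$, the exponent is $O(\varepsilon^{-2}\ln^2n)$. This is the familiar sampling exponent, attained here by complementarity branching.
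- Without the selection rule, the method of [14] can generate exponentially many nodes at a fixed tolerance.
- Under the Exponential Time Hypothesis (ETH), these exponents are optimal up to constant factors, for rational $\alpha$ and the tolerances specified in Sect. 5. This holds even when $B=I$.

Some ingredients are borrowed. Measuring progress by entropy is standard in the analysis of multiplicative learning algorithms, which go back to work such as [17]. Bounding a search tree by a weight function is standard for exact algorithms [11]. The new step in the upper bound is to pair the entropy with a shifted logarithm, so that one term pays for the branch $w_i=0$ and the other for the branch $x_i=0$. The lower bound uses four-wise independent signs [2] and the fourth moment method [4]. Related quasi-polynomial lower bounds for games appear in [1, 5], and Golowich [12] obtains conditional bounds for games with a nearly optimal dependence on $\varepsilon$. Those results are counterparts of the case $\alpha=0$ and are not used here.

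Section 2 describes the method and the stopping tests. The selection rule and the main theorem are in Sect. 3. Section 4 gives the exponential example, and Sect. 5 proves the lower bound. The last section discusses the scope of the results.

## 2 The RLT-based branch-and-bound method

### 2.1 Node relaxations

A node $k$ is described by an interval $[l_k,u_k]\subseteq[l_0,u_0]$ and disjoint index sets $I_k$ and $J_k$. The root is node $0$, and its index sets are empty. The products $tx$, $xx^T$, $txx^T$ and $x_iw_i$ are represented by a vector $y$, symmetric matrices $S=(s_{ij})$ and $V=(v_{ij})$, and scalars $z_i$. The linear program LP($k$) of [14], with the normalization $e^Tx=1$, minimizes $e^Tz$ subject to

$$
w=Bx-Ay,\quad e^Tx=1,\quad e^Ty=t,\quad l_kx\le y\le u_kx,\quad x\ge0,\quad w\ge0, \tag{2}
$$

$$
w_i=0\ \ (i\in I_k),\qquad x_i=0\ \ (i\in J_k),\qquad z_i=0\ \ (i\in I_k\cup J_k), \tag{3}
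$$

$$
z_i=\sum_{j=1}^n(b_{ij}s_{ij}-a_{ij}v_{ij})\ \ (1\le i\le n),\quad Se=x,\quad Ve=y,\quad z,S,V\ge0. \tag{4}
$$

All inequalities are componentwise. Note that (2) implies $l_k\le t\le u_k$.

Let $P_k$ be the polytope of feasible points $\gamma=(t,x,y,w,z,S,V)$ with $z=0$. A node is fathomed exactly when $P_k$ is empty. Otherwise $P_k$ is the optimal set of LP($k$). Two properties will be used.

(P1) If $k'$ is a child of $k$, then $P_{k'}\subseteq P_k$.

(P2) Every solution of (1) that satisfies the restrictions of node $k$ gives a point of $P_k$, by setting $y=tx$, $S=xx^T$ and $V=txx^T$.

### 2.2 Stopping tests

Fix $\alpha\in[0,1]$ and define

$$
\theta_1=\max\{x_i^\alpha w_i:\ x_i>0\},\qquad \theta_2=\|y-tx\|.
$$

The norm may be either $\|\cdot\|_\infty$ or $\|\cdot\|_1$, and all theorems below hold for both. The residuals of [14] correspond to $\alpha=1$ and $\|\cdot\|_\infty$.

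For $\varepsilon>0$, an *$\varepsilon$-solution* is a point $(t,x,y,w)$ that satisfies (2) for the root interval and has $\max\{\theta_1,\theta_2\}\le\varepsilon$.

The parameter $\alpha$ has a simple meaning. If $\alpha=1-1/p$ with $1\le p<\infty$, an $\varepsilon$-solution satisfies

$$
\sum_i(x_iw_i)^p=\sum_{i:\,x_i>0}x_i\,(x_i^\alpha w_i)^p\le\varepsilon^p .
$$

So the vector of complementarity products has $\ell_p$ norm at most $\varepsilon$. In particular, $\alpha=0$ gives $x^Tw\le\varepsilon$.

For $\alpha=0$ and the norm $\|\cdot\|_1$, the test also bounds a backward error. Let $w'$ be obtained from $w$ by setting to zero the components on the support of $x$, and let

$$
r=w'-(B-tA)x=(w'-w)-A(y-tx).
$$

Then $\|r\|_\infty\le\varepsilon(1+\max_{i,j}|a_{ij}|)$, and $(t,x,w')$ solves (1) exactly with $A$ replaced by $A-re^T/t$.

### 2.3 The algorithm

Fix $\eta\in(0,1/2]$. Initially the root is the only open node.

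1. If no node is open, stop and report that (1) has no solution. Otherwise remove any node $k$ from the open list. If $P_k=\emptyset$, repeat this step.
2. Choose $\bar\gamma\in P_k$ and evaluate $\theta_1$ and $\theta_2$ at $\bar\gamma$. If both are at most $\varepsilon$, stop with an $\varepsilon$-solution.
3. If $\theta_1>\theta_2$, branch on $\{w_i=0\}\vee\{x_i=0\}$ for an index $i$ attaining $\theta_1$. Otherwise split $[l_k,u_k]$ at a point whose distance from each end is at least $\eta(u_k-l_k)$. Open the two children and go to Step 1.

The splitting rule of [14] and the midpoint rule both meet the requirement in Step 3.

## 3 A selection rule and the size of the tree

Let $W>0$ bound the absolute values of the entries of $B-l_0A$ and $B-u_0A$. If the entries of $A$ and $B$ have been scaled into $[-1,1]$, as in [14, Sect. 5], one may take $W=1+u_0$.

For $\gamma\in P_k$, define

$$
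\zeta=\frac1{u_0-l_0}\begin{pmatrix}u_0x-y\\ y-l_0x\end{pmatrix}\in\mathbb R^{2n}.
$$

By (2),

$$
\zeta\ge0,\qquad \sum_{j=1}^{2n}\zeta_j=1,\qquad w=\begin{pmatrix}B-l_0A& B-u_0A\end{pmatrix}\zeta. \tag{5}
$$

With the convention $0\ln0=0$, consider the convex function

$$
\Phi(\gamma)=\kappa\sum_{j=1}^{2n}\zeta_j\ln\zeta_j-2\sum_{i=1}^n\ln(1+4\beta x_i).
$$

Its parameters are

$$
\begin{aligned}
&\beta=\Big(\frac{W^2\ln(2n)}{\alpha\varepsilon^2}\Big)^{1/(1+2\alpha)},&&\kappa=\frac{4\beta}{\ln(2n)}&&\text{if }\alpha>0,\\
&\beta=0,&&\kappa=\frac{4W^2\ln(2n)}{\varepsilon^2}&&\text{if }\alpha=0.
\end{aligned}
$$

The first sum in $\Phi$ lies in $[-\ln(2n),0]$ and the second lies in $[0,4\beta]$. Hence $-R\le\Phi\le0$ on every $P_k$, where

$$
R=\kappa\ln(2n)+8\beta=
\begin{cases}
12\Big(\dfrac{W^2\ln(2n)}{\alpha\varepsilon^2}\Big)^{1/(1+2\alpha)},&\alpha>0,\\[3mm]
\dfrac{4W^2\ln^2(2n)}{\varepsilon^2},&\alpha=0.
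\end{cases} \tag{6}
$$

For nonempty $P_k$, write $\varphi_k=\min_{P_k}\Phi$. The *selection rule* requires the point chosen in Step 2 to satisfy

$$
\bar\gamma\in P_k,\qquad \Phi(\bar\gamma)\le\varphi_k+\frac1n. \tag{7}
$$

Such a point is still optimal for LP($k$). The slack $1/n$ will allow it to be computed by linear programming.

The first lemma measures the change in $\varphi_k$ on the two sides of a dichotomy.

**Lemma 1** *Suppose that $\bar\gamma$ satisfies (7) and that node $k$ is branched on index $i$. Put*

$$
g_w=\frac{\kappa\bar w_i^2}{4W^2},\qquad g_x=\ln(1+\beta^2\bar x_i^2).
$$

*Let $k'$ be a child with $P_{k'}\ne\emptyset$. Then $\varphi_{k'}\ge\varphi_k+g_w-1/n$ if $k'$ is the child $w_i=0$, and $\varphi_{k'}\ge\varphi_k+g_x-1/n$ if it is the child $x_i=0$.*

*Proof* Let $\gamma'$ minimize $\Phi$ on $P_{k'}$, let $\hat\gamma=(\bar\gamma+\gamma')/2$, and put

$$
T=\Phi(\bar\gamma)+\Phi(\gamma')-2\Phi(\hat\gamma).
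$$

By (P1) and convexity, $\hat\gamma\in P_k$. Together with (7), this gives

$$
\varphi_{k'}=T+2\Phi(\hat\gamma)-\Phi(\bar\gamma)\ge T+\varphi_k-1/n .
$$

Each of the $3n$ terms of $\Phi$ is convex and so contributes a nonnegative amount to $T$. It suffices to bound some of these contributions from below.

Suppose first that $w_i'=0$. Pinsker's inequality [6] states that $\sum_jp_j\ln(p_j/q_j)\ge\frac12\|p-q\|_1^2$ for probability vectors $p$ and $q$. The entropy terms therefore contribute

$$
\kappa\sum_j\bar\zeta_j\ln\frac{\bar\zeta_j}{\hat\zeta_j}+\kappa\sum_j\zeta'_j\ln\frac{\zeta'_j}{\hat\zeta_j}\ \ge\ \frac\kappa4\|\bar\zeta-\zeta'\|_1^2 .
$$

By (5), $\bar w_i=\bar w_i-w_i'\le W\|\bar\zeta-\zeta'\|_1$. Thus $T\ge g_w$.

Suppose next that $x_i'=0$, and put $r=4\beta\bar x_i$. The $i$th logarithmic term contributes

$$
\ln\frac{(1+r/2)^4}{(1+r)^2}
=\ln\Big(1+\frac{r^2}{16}\cdot\frac{r^2+8r+8}{(1+r)^2}\Big)
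\ge\ln\Big(1+\frac{r^2}{16}\Big)=g_x .
$$

Thus $T\ge g_x$. □

Either gain may be small. The next lemma shows that, when the stopping test fails, the other gain makes up for it.

**Lemma 2** *If $\bar x_i>0$ and $\bar x_i^\alpha\bar w_i>\varepsilon$, then $\exp(-g_w)+\exp(-g_x)\le1+1/n$.*

*Proof* If $\alpha=0$, then $g_w\ge\ln(2n)$ and $g_x=0$, and the claim follows.

Let $\alpha>0$ and put $\xi=(\beta\bar x_i)^{-2}$. The definitions of $\beta$ and $\kappa$ give $\kappa\varepsilon^2/(4W^2)=1/(\alpha\beta^{2\alpha})$. Since $\bar w_i^2>\varepsilon^2\bar x_i^{-2\alpha}$, it follows that $g_w\ge\xi^\alpha/\alpha$. As $0<\alpha\le1$, we have

$$
(1+\xi)^\alpha\le1+\xi^\alpha\le\exp(\xi^\alpha),
$$

and hence $g_w\ge\ln(1+\xi)$. Also $g_x=\ln(1+1/\xi)$. Therefore

$$
\exp(-g_w)+\exp(-g_x)\le\frac1{1+\xi}+\frac\xi{1+\xi}=1 .
$$

□

The main result can now be proved.

**Theorem 1** *Let $\alpha\in[0,1]$ and $\varepsilon>0$, let $R$ be given by (6), and put*

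$$
\Lambda=\max\Big\{1,\frac{u_0-l_0}{\eta\varepsilon}\Big\},\qquad d=n+\frac{\ln\Lambda}{\eta}.
$$

*With the selection rule (7), and for any order of processing the nodes, the algorithm stops after generating at most*

$$
16\,d\,\Lambda\,\exp(R) \tag{8}
$$

*nodes. It either returns an $\varepsilon$-solution or correctly reports that (1) has no solution. For the residuals of [14], the bound is*

$$
16\,d\,\Lambda\,\exp\Big(12\,(W/\varepsilon)^{2/3}\,(\ln 2n)^{1/3}\Big).
$$

*Proof* We first bound the lengths of the intervals and the depth. At any point of $P_k$, both $y_i$ and $tx_i$ lie in $[l_kx_i,u_kx_i]$. Hence $\theta_2\le\|y-tx\|_1\le u_k-l_k$. An interval is split only when $\theta_2=\max\{\theta_1,\theta_2\}>\varepsilon$, so both parts are longer than $\eta\varepsilon$. Every node therefore satisfies

$$
u_k-l_k\ge\min\{u_0-l_0,\eta\varepsilon\}=(u_0-l_0)/\Lambda. \tag{9}
$$

A split multiplies the length by at most $1-\eta\le\exp(-\eta)$. By (9), a path from the root contains at most $\eta^{-1}\ln\Lambda$ splits.

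A dichotomy on index $i$ is used only when $\bar x_i>0$ and $\bar x_i^\alpha\bar w_i>\varepsilon$. Then $i\notin I_k\cup J_k$, so a path contains at most $n$ dichotomies. The depth is thus at most $d$.

Next, assign to node $k$ the weight

$$
\omega_k=(u_k-l_k)\exp\Big(-\varphi_k-\frac{2|I_k\cup J_k|}{n}\Big)
$$

if $P_k\neq\emptyset$, and $\omega_k=0$ otherwise. We claim that the weights of the two children of $k$ add up to at most $\omega_k$.

For an interval split, the two lengths add up to $u_k-l_k$, the index sets are unchanged, and the minimum of $\Phi$ cannot decrease, by (P1). For a dichotomy, Lemmas 1 and 2 bound the sum of the two weights by

$$
\omega_k\exp\Big(\frac1n-\frac2n\Big)\big(\exp(-g_w)+\exp(-g_x)\big)
\le\omega_k\exp\Big(-\frac1n\Big)\Big(1+\frac1n\Big)\le\omega_k .
$$

This proves the claim.

The total weight at any one depth is consequently at most $\omega_0\le(u_0-l_0)\exp(R)$. On the other hand, (9) and $\varphi_k\le0$ show that every node with $P_k\ne\emptyset$ has weight at least $(u_0-l_0)\exp(-2)/\Lambda$. So at most $\Lambda\exp(R+2)$ nodes are branched at each depth. Branching occurs at no more than $d$ depths, and the number of nodes is at most

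$$
1+2d\Lambda\exp(R+2)\le16\,d\,\Lambda\exp(R).
$$

Finally, a point returned in Step 2 is an $\varepsilon$-solution by definition. If (1) has a solution, then whenever it satisfies the restrictions of a branched node, it also satisfies those of one child. By (P2), such a node is never fathomed. The open list therefore cannot become empty, and the report in Step 1 is correct. □

For fixed $\alpha>0$, $\varepsilon$, $W$, $\eta$ and $[l_0,u_0]$, the bound (8) is $n^{1+o(1)}$.

Letting the tolerance decrease gives convergence to exact solutions, as in [14, Theorem 4], now with a rate for the residuals.

**Corollary 1** *Run the algorithm with the rule (7) for $\varepsilon=2^{-1},2^{-2},\dots$ in turn. The first $j$ runs generate at most $j$ times the number of nodes given by (8) for $\varepsilon=2^{-j}$. If (1) has no solution, some run reports this. Otherwise every run returns a point, and every accumulation point of these points solves (1).*

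*Proof* The count holds because (8) is nonincreasing in $\varepsilon$. Suppose that every run returns a point. These points lie in the compact set defined by (2) at the root. Along the sequence, $x_iw_i\le\theta_1\to0$ for all $i$, and $y-tx\to0$. So accumulation points exist and solve (1). The remaining assertions follow from Theorem 1. □

The selection rule does not require a nonlinear solver.

**Corollary 2** *Fix a rational $\alpha\in[0,1]$, and let $A,B,l_0,u_0,W,\varepsilon$ be rational. With midpoint splits, the algorithm of Theorem 1 can be implemented with one linear program per node. Its bit complexity is $\exp(R)$ times a polynomial in the input length, $W/\varepsilon$ and $(u_0-l_0)/\varepsilon$. In particular, it runs in polynomial time if $\alpha>0$, the quantities $W$ and $u_0-l_0$ are bounded, and $\varepsilon=\Omega((\ln n)^{-\alpha})$.*

*Proof* Each term of $\Phi$ has the form $\kappa\sigma\ln\sigma$ or $-2\ln(1+4\beta\sigma)$, where $\sigma\in[0,1]$ is linear in $\gamma$. Replace each term by the maximum of its tangents at $1/H,2/H,\dots,1$, where $H$ is a positive integer.

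Let $\sigma'$ be the least grid point with $\sigma'\ge\sigma$. For a term of the first kind, the error is at most

$$
\kappa\big(\sigma\ln(\sigma/\sigma')+\sigma'-\sigma\big)\le\kappa/H.
$$

A term of the second kind has second derivative at most $32\beta^2$, so its error is at most $16\beta^2/H^2$.

Take $H\ge12n^2(\kappa+16\beta^2)$, with $H$ polynomially bounded in $n$ and $W/\varepsilon$. Round both coefficients of each tangent to rationals, with error at most $1/(24n^2)$. Each term is then approximated within $1/(6n^2)$. The resulting convex piecewise linear function differs from $\Phi$ by at most $1/(2n)$, so any minimizer of it on $P_k$ satisfies (7).

Finding such a minimizer, or detecting that $P_k$ is empty, is a linear program. Its encoding length is polynomial, because the endpoints of the interval result from $O(\ln\Lambda)$ bisections. The comparisons in Steps 2 and 3 are exact rational comparisons after raising both sides to a fixed power. This proves the time bound. Under the last hypotheses, (6) gives $R=O(\ln n)$. □

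## 4 The need for a selection rule

Theorem 1 fails if Step 2 may use any optimal solution of LP($k$), even if only vertices are allowed.

**Theorem 2** *Let $\alpha=1$, $0<\varepsilon<2^{-12}$ and $m\ge1$. There is an instance of order $n=3m+4$, with $[l_0,u_0]=[1,2]$ and $W=3$, for which some choice of optimal vertices in Step 2 produces at least $2^m$ nodes, whatever the order of processing.*

*Proof* Use the indices $1,2,3,4$ and $p_h,q_h,r_h$ for $h=1,\dots,m$. Define $M$ by

$$
(Mx)_1=x_2,\quad (Mx)_2=0,\quad (Mx)_3=x_1-\tfrac18\sum_{j\ne3}x_j,\quad (Mx)_4=x_2-\tfrac18\sum_{j\ne4}x_j,
$$

$$
(Mx)_{p_h}=x_{q_h},\qquad (Mx)_{q_h}=0,\qquad (Mx)_{r_h}=x_{p_h}-x_{q_h}.
$$

The diagonal of $M$ is zero. Let $B$ be the symmetric positive definite matrix with $x^TBx=(e^Tx)^2+\sum_{j\ne2}x_j^2$, and let $A=B-M$. The entries of $B-A=M$ and $B-2A=2M-B$ have absolute value at most $3$.

The second row of $B$ is $e^T$, so (2) gives $w_2=e^T(x-y)\ge0$. Since $y\ge x$, every feasible point has $y=x$, $t=1$, $w=Mx$ and $\theta_2=0$.

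The constraints $w_3,w_4\ge0$ read $x_1\ge(1-x_3)/8$ and $x_2\ge(1-x_4)/8$. They imply

$$
1-x_3\ge x_2+x_4\ge\tfrac18,\qquad 1-x_4\ge x_1+x_3\ge\tfrac18 .
$$

Hence $x_1,x_2\ge1/64$ and $x_1w_1\ge2^{-12}$. There is no $\varepsilon$-solution, so every generated node is processed.

Consider a node with interval $[1,2]$ and $I_k\cup J_k=\{p_1,\dots,p_{h-1}\}$, where $h\le m$. Set

$$
x_1=x_2=\tfrac18,\qquad x_{p_h}=x_{q_h}=\tfrac38,
$$

and let the other components of $x$ vanish. Set $t=1$, $y=x$ and $S=V=\operatorname{diag}(x)$. Then $z=0$, because $M$ has zero diagonal. The only nonzero components of $w=Mx$ are $w_1=1/8$ and $w_{p_h}=3/8$. This point belongs to $P_k$.

It is also a vertex. The zero components of $x$ and the equations $w_3=w_4=w_{r_h}=0$ and $e^Tx=1$ determine $x$, and hence $y$, $t$ and $w$. The zero off-diagonal entries and the row sums then determine $S$ and $V$, and hence $z$.

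At this vertex, $\theta_1=9/64$ is attained only at $p_h$, so the node is branched on $p_h$. By induction, all $2^m$ nodes of depth $m$ are generated. □

## 5 A lower bound for all algorithms

In this section $\alpha\in[0,1]$ is a fixed rational number, and constants may depend on $\alpha$. Put

$$
\Gamma(n,\varepsilon)=
\begin{cases}
(\varepsilon^{-2}\ln(2n))^{1/(1+2\alpha)},&\alpha>0,\\
\varepsilon^{-2}\ln^2(2n),&\alpha=0.
\end{cases}
$$

For fixed $W$, the exponent $R$ is a constant multiple of $\Gamma$. We show that 3-colourability of a graph with $\Omega(\Gamma)$ vertices can be encoded in an EiCP of order $n$ at tolerance $\varepsilon$. The encoding uses a polytope with few vertices that contains a product of Euclidean balls.

**Lemma 3** *Let $m\ge1$ and $D\ge2$ be integers. In time polynomial in $2^m$ and $D$, one can construct a matrix $G$ with entries $\pm1$, with $mD$ rows and at most $2^m(2D)^4$ columns, that has the following property. Every vector $f=(f^1,\dots,f^m)$ with $f^j\in\mathbb R^D$ and $\|f^j\|_2\le1/2$ for all $j$ is a convex combination of the columns of $G$.*

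*Proof* Take a field $F$ of characteristic two with $D\le|F|<2D$, distinct elements $\tau_1,\dots,\tau_D\in F$, and a map $\chi:F\to\{-1,1\}$ that takes both values equally often. To each polynomial $\pi$ over $F$ of degree at most three, associate the vector

$$
\xi=\big(\chi(\pi(\tau_1)),\dots,\chi(\pi(\tau_D))\big).
$$

The columns of $G$ are the vectors $(\sigma_1\xi,\dots,\sigma_m\xi)$, for all $\pi$ and all $\sigma\in\{-1,1\}^m$.

For uniformly random $\pi$, interpolation shows that any four or fewer components of $\xi$ are independent uniform signs. Thus, for $c\in\mathbb R^D$, the variable $X=c^T\xi$ has $\mathbb EX^2=\|c\|_2^2$ and $\mathbb EX^4\le3\|c\|_2^4$. Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ gives $\mathbb E|X|\ge\|c\|_2/\sqrt3$.

For any $c^1,\dots,c^m\in\mathbb R^D$, it follows that

$$
\max_{\pi,\sigma}\sum_j\sigma_j\,\xi^Tc^j\ \ge\ \sum_j\mathbb E|\xi^Tc^j|\ \ge\ \frac12\sum_j\|c^j\|_2\ \ge\ \sum_j(f^j)^Tc^j .
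$$

So no hyperplane strictly separates $f$ from the convex hull of the columns. □

**Theorem 3** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\varepsilon$ be rational with*

$$
n^{-1/20}\le\varepsilon\le\frac{(\log_2n)^{-\alpha}}{192}. \tag{10}
$$

*From any graph with at most $c\,\Gamma(n,\varepsilon)$ vertices, one can construct an instance of (1) of order $n$, with $B=I$, $[l_0,u_0]=[1,2]$ and $W=6$, such that:*

- *if the graph is 3-colourable, then (1) has a solution;*
- *if the graph is not 3-colourable, then there is no $\varepsilon$-solution.*

*The construction takes time polynomial in $n$ and the encoding length of $\varepsilon$.*

*Proof* Let $m=\lfloor\frac14\log_2n\rfloor$, and take $n_0$ large enough that $m\ge8$. Let $q=1$ if $\alpha>0$, and $q=\lfloor m/8\rfloor$ if $\alpha=0$. Define

$$
\nu=\big\lfloor(192\,\varepsilon m^\alpha)^{-1/(1+2\alpha)}\big\rfloor,\qquad K=m\nu^2,\qquad Q=3^q,\qquad a=\frac1{2K},\qquad b=\frac1{4\nu}.
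$$

By (10), $1\le\nu\le1/\varepsilon\le n^{1/20}$. For large $n$ we also have $Q\le n^{1/20}$, since $3^{1/8}<2^{1/5}$. From $m\nu\ge8$, $(4Q)^\alpha\le12$ and $192\,\varepsilon m^\alpha\nu^{1+2\alpha}\le1$, we obtain

$$
a\le\frac b4,\qquad \varepsilon(4KQ)^\alpha\le\frac b4. \tag{11}
$$

The floor in the definition of $\nu$ loses at most a factor of two. Hence $K$ is at least a positive constant times $(m/\varepsilon^2)^{1/(1+2\alpha)}$, and $Kq\ge c\,\Gamma(n,\varepsilon)$ for some constant $c>0$. By adding isolated vertices, we may assume that the graph has exactly $Kq$ vertices.

*Construction.* Divide the vertices into $K$ groups of size $q$, and divide the groups into $m$ blocks of $\nu^2$ groups each. A *label* is a group together with one of the $Q$ assignments of colours to its vertices. Two labels, possibly equal, *conflict* if the first colours one end of some edge, the second colours the other end, and the two colours agree. A choice of one label per group is a proper colouring exactly when no two chosen labels, equal or not, conflict.

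Each block has $D=\nu^2Q$ labels. Take $G$ from Lemma 3 and index its rows by the labels, block by block. The EiCP has the following indices:

- one for each column of $G$, forming a set $C$;
- one for each label;
- two test indices for each group, and one for each conflicting pair.

Their number is at most $2^m(2D)^4+4K^2Q^2\le16n^{17/20}+4m^2n^{3/10}$, which is at most $n$ for large $n$. Add padding indices to make the order exactly $n$.

For $y\in\mathbb R^n$, write $f(y)=Gy_C$. Define a matrix $M$ whose rows are zero on $C$ and on the padding indices. For a label $\ell$, let

$$
(My)_\ell=b\,e^Ty-f_\ell(y).
$$

The two test rows of a group $g$ give the values

$$
\pm\Big(\sum_{\ell\text{ a label of }g}y_\ell-a\,e^Ty\Big), \tag{12}
$$

and the test row of a conflicting pair $\ell,\ell'$ gives

$$
b\,e^Ty-f_\ell(y)-f_{\ell'}(y). \tag{13}
$$

Set $B=I$ and $A=I-M$. The entries of $M$ have absolute value at most $9/4$. As $B-A=M$ and $B-2A=2M-I$, the value $W=6$ is admissible.

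*A colouring gives a solution.* Given a proper colouring, let $f^*$ equal $b$ on its $K$ labels and zero on all other labels. Each block of $2f^*$ has Euclidean norm $2b\nu=1/2$. By Lemma 3, there is $x_C\ge0$ whose components add up to $1/2$ and for which $Gx_C=f^*$.

Put $x_\ell=a$ on the chosen labels, and set all remaining components to zero. Then $e^Tx=1$. Take $t=1$, so that $w=Mx$. This vector vanishes on $C$ and on the chosen labels, and it equals $b$ on the other labels. The values (12) are zero. The values (13) are nonnegative, because the colouring is proper. Hence $w\ge0$ and $x^Tw=0$, and (1) is solved.

*An $\varepsilon$-solution gives a colouring.* Let $(t,x,y,w)$ be an $\varepsilon$-solution. Then $x\le y\le2x$, $t=e^Ty\ge1$, and

$$
My=w+(y-x)\ge0 .
$$

By (12), the values $y_\ell$ over the labels of any one group add up to $at$. In each group, choose a label $\ell$ with $y_\ell\ge a/Q$. Then $x_\ell\ge a/(2Q)=1/(4KQ)$, so $\theta_1\le\varepsilon$ and (11) give $w_\ell\le b/4$. Moreover,

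$$
y_\ell-x_\ell\le y_\ell/2\le at/2\le bt/8 .
$$

Every chosen label therefore satisfies

$$
f_\ell(y)=bt-w_\ell-(y_\ell-x_\ell)\ge\tfrac58\,bt .
$$

If two chosen labels, equal or not, were in conflict, the value (13) would be negative. This contradicts $My\ge0$, so the chosen labels form a proper colouring. □

The ETH asserts that, for some $\delta_0>0$, 3-SAT on $N$ variables cannot be decided deterministically in time $O(2^{\delta_0N})$. By [13], it implies that, for some $\delta>0$, 3-colourability of graphs with $N$ vertices cannot be decided deterministically in time $O(2^{\delta N})$.

**Corollary 3** *Assume the ETH. There is a constant $c'>0$ with the following property. Let $\varepsilon(n)$ be rational and computable in time polynomial in $n$. Suppose that (10) and $\varepsilon(2n)\ge\varepsilon(n)/2$ hold for all large $n$. If $\alpha>0$, suppose also that $\varepsilon(n)=o((\ln n)^{-\alpha})$.*

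*Then no deterministic algorithm that always returns an $\varepsilon(n)$-solution, or correctly reports that (1) has no solution, runs in time $\exp(c'\,\Gamma(n,\varepsilon(n)))$ times a polynomial in the input length. This remains true for instances with $B=I$, $[l_0,u_0]=[1,2]$ and $W=6$.*

*Proof* Write $\Gamma(n)=\Gamma(n,\varepsilon(n))$, and enlarge $n_0$ so that the hypotheses hold for $n\ge n_0$. They give $\Gamma(n)/\ln n\to\infty$ and $\Gamma(2n)\le16\,\Gamma(n)$.

Given a graph with a large number $N$ of vertices, take the least power of two $n\ge n_0$ for which the parameters in the proof of Theorem 3 satisfy $Kq\ge N$. By minimality, $c\,\Gamma(n/2)<N$. Hence $\Gamma(n)\le16N/c$ and $\ln n=o(N)$.

Construct the instance of Theorem 3 and run the supposed algorithm. It returns an $\varepsilon(n)$-solution if and only if the graph is 3-colourable. The total time is $\exp(16c'N/c+o(N))$. This contradicts the ETH when $16c'/c<\delta\ln2$. □

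For the residuals of [14], Corollaries 2 and 3 locate the limit of polynomial time on bounded data. Tolerances of order $1/\ln n$ can be reached. Under the ETH, tolerances $o(1/\ln n)$ that meet the conditions of Corollary 3 cannot.

## 6 Concluding remarks

The bounds concern absolute residuals. A report that (1) has no solution is exact, but an $\varepsilon$-solution need not be close to an exact solution. For $\alpha=1$, the condition $\theta_1\le\varepsilon$ holds at every feasible point whose components $x_i$ are all at most $\varepsilon/W$. This is the reason for treating the stricter tests $\alpha<1$ as well.

For fixed $\alpha>0$ and bounded data, (8) is subexponential in $n$ whenever $\varepsilon\,n^{1/2+\alpha}/\sqrt{\ln n}\to\infty$. No improvement over support enumeration is claimed for exact solution. The optimality of the exponent is conditional on the ETH and is proved only for the tolerances of Corollary 3. The constants have not been optimized, and the selection rule has not been tested numerically.

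## References

1. Aaronson, S., Impagliazzo, R., Moshkovitz, D.: AM with multiple Merlins. In: Proc. 29th IEEE Conference on Computational Complexity, pp. 44–55 (2014)
2. Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms **7**, 567–583 (1986)
3. Althöfer, I.: On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl. **199**, 339–355 (1994)
4. Berger, B.: The fourth moment method. SIAM J. Comput. **26**, 1188–1207 (1997)
5. Braverman, M., Ko, Y.K., Weinstein, O.: Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. In: Proc. 26th ACM–SIAM Symposium on Discrete Algorithms, pp. 970–982 (2015)
6. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley, Hoboken (2006)
7. Deligkas, A., Fearnley, J., Melissourgos, T., Spirakis, P.G.: Approximating the existential theory of the reals. arXiv:1810.01393
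8. Fan, J., Nie, J., Zhou, A.: Tensor eigenvalue complementarity problems. Math. Program. **170**, 507–539 (2018)
9. Fernandes, L.M., Júdice, J.J., Sherali, H.D., Forjaz, M.A.: On an enumerative algorithm for solving eigenvalue complementarity problems. Comput. Optim. Appl. **59**, 113–134 (2014)
10. Fernandes, L.M., Júdice, J.J., Sherali, H.D., Fukushima, M.: On the computation of all eigenvalues for the eigenvalue complementarity problem. J. Glob. Optim. **59**, 307–326 (2014)
11. Fomin, F.V., Kratsch, D.: Exact Exponential Algorithms. Springer, Berlin (2010)
12. Golowich, N.: The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136 (2026)
13. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
14. Júdice, J.J., Sherali, H.D., Ribeiro, I.M.: The eigenvalue complementarity problem. Comput. Optim. Appl. **37**, 139–156 (2007)
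15. Júdice, J.J., Sherali, H.D., Ribeiro, I.M., Rosa, S.S.: On the asymmetric eigenvalue complementarity problem. Optim. Methods Softw. **24**, 549–568 (2009)
16. Lipton, R.J., Markakis, E., Mehta, A.: Playing large games using simple strategies. In: Proc. 4th ACM Conference on Electronic Commerce, pp. 36–41 (2003)
17. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**, 285–318 (1988)
18. Seeger, A.: Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions. Linear Algebra Appl. **292**, 1–14 (1999)
19. Sherali, H.D., Tuncbilek, C.H.: A global optimization algorithm for polynomial programming problems using a reformulation–linearization technique. J. Glob. Optim. **2**, 101–112 (1992)
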